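# The Size of the Lagrangian Duality Gap for the Nearest Euclidean Distance Matrix with Low Embedding Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi and Yuan introduced a Lagrangian dual for the unweighted problem of finding the nearest Euclidean distance matrix (EDM) of embedding dimension at most $r$. They showed that the primal and dual values $v_p,v_d$ agree unless the eigenvalues $\lambda_r,\lambda_{r+1}$ of a matrix built from the dual solution are equal and positive. We ask how large the gap can be in that case. If $r=1$, or more generally if $\lambda_{r-1}>\lambda_{r+1}$, we prove $v_p\le\rho v_d$ with

$$\rho=2-\frac8{\pi^2}+\sqrt{\Big(2-\frac8{\pi^2}\Big)^2-\frac43}=1.474757\ldots$$

This constant is best possible for every $r$. Without any eigenvalue condition we prove $v_p\le(2+\sqrt2)v_d$, and we bound the gap in terms of the tied eigenvalue, with the optimal order. If the data form an EDM of any dimension, we show that some configuration in dimension $r+2$ fits them at least as well as the dual bound for dimension $r$. No constant depends on $r$ or on the number of points.

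**AMS subject classifications.** 90C26, 90C46, 90C22

**Keywords:** Euclidean distance matrix, Lagrangian duality, duality gap, low-rank approximation, randomized rounding.

## 1 Introduction

Fitting a low-dimensional configuration to squared distances is a nonconvex problem, so the quality of a computed solution has to be judged against a lower bound. The dual problem of Qi and Yuan [12] provides such a bound by convex optimization. This paper measures how far it can lie from the true optimum.

**(a) The problem.** Let $\mathcal S^n$ be the space of symmetric matrices with the Frobenius norm $\|\cdot\|$. Let $\mathcal S^n_+(r)$ consist of the positive semidefinite matrices of rank at most $r$. With $e$ the all-ones vector and $J:=I-ee^T/n$, put

$$\mathcal K^n_+(r):=\{Y\in\mathcal S^n:\ JYJ\in\mathcal S^n_+(r)\}.$$

A matrix with zero diagonal is called hollow. The hollow members of $\mathcal K^n_+(r)$ are the negatives of the EDMs of embedding dimension at most $r$. For $D\in\mathcal S^n$ and $1\le r\le n-2$, the primal and dual values are

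$$v_p:=\min\{\tfrac12\|Y+D\|^2:\ Y\in\mathcal K^n_+(r),\ \operatorname{diag}(Y)=0\},$$

$$v_d:=\max_{y\in\mathbb R^n}\ \min_{Y\in\mathcal K^n_+(r)}L(Y,y),\qquad L(Y,y):=\tfrac12\|Y+D\|^2-\langle\operatorname{diag}(Y),y\rangle .$$

We write $v_p(r),v_d(r)$ when $r$ varies, and set $\delta_p:=\sqrt{2v_p}$, $\delta_d:=\sqrt{2v_d}$.

**(b) The question.** The dual maximum is attained [12, Prop. 4.1]. Fix a maximizer $\bar y$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of

$$M:=J(-D+\operatorname{Diag}(\bar y))J,$$

with the convention $\lambda_0:=+\infty$. By [12, Cor. 4.3], $v_p=v_d$ unless

$$\lambda:=\lambda_r=\lambda_{r+1}>0. \tag{1}$$

We call (1) a *tie*. Ties with a positive gap do occur, already for an equilateral triangle and $r=1$. *How large can the gap be at a tie?*

**(c) Earlier work.** Criteria for a zero gap are also known for low-rank correlation matrices; see Zhang and Wu [15] and Gao and Sun [9]. Sonthalia et al. [14] obtain a lower bound on $v_p$ by weakening hollowness to zero trace, and find it close to the optimum in experiments. The general gap estimates of Aubin and Ekeland [2] need separability and grow with the number of constraints, here $n$. Anderson, Bakshi and Hopkins [1] give an additive approximation scheme for fitting unsquared distances in fixed dimension. Extra dimensions are known to remove spurious local minimizers when the data can be fitted exactly [6, 7]. We know of no earlier upper bound on $v_p/v_d$.

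Our tools come from semidefinite rounding. We use the random hyperplanes of Goemans and Williamson [10]. We also use the fact that a normalized random projection dominates, in expectation, a multiple of the original Gram matrix; see Nesterov [11] and Briët, de Oliveira Filho and Vallentin [5]. Those results concern linear objectives. Our objective is quadratic, so the norm of the rounded matrix has to be controlled as well.

**(d) Main contributions.**

1. If $\lambda_{r-1}>\lambda_{r+1}$, which always holds for $r=1$, then $v_p\le\rho v_d$. For every $r$, the constant cannot be lowered, even for hollow nonnegative $D$ satisfying this condition (Thm. 4.2).

2. For every $D$ and $r$ we have $v_p\le(2+\sqrt2)v_d$. At any tie,
$$\delta_p-\delta_d\le\sqrt2\,\min\{\lambda,\ \delta_d^2/\lambda\}$$
(Thm. 5.4). The relative gap is thus small both when $\delta_d\ll\lambda$ and when $\delta_d\gg\lambda$. The order of this bound is attained for $r=1$ at every scale of $\delta_d/\lambda$ (Prop. 5.5).

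3. If $D$ is an EDM, then $v_p(r+2)\le v_d(r)\le v_p(r)$ (Thm. 5.6).

We do not determine the sharp ratio when $\lambda_{r-1}=\lambda_{r+1}$.

**(e) Organization of the paper.** Sect. 2 reduces the question to rounding a matrix with a prescribed diagonal. Sect. 3 solves the rounding problem for rank one, and Sect. 4 derives the sharp ratio. Sect. 5 treats arbitrary ties, and Sect. 6 concludes.

## 2 Preliminaries

Put $A:=-D+\operatorname{Diag}(\bar y)$. We use two facts from [12, Prop. 3.3, Thm. 4.2].

- The minimizers of $L(\cdot,\bar y)$ over $\mathcal K^n_+(r)$ are the matrices $X+A-M$, where $X$ is a nearest point to $M$ in $\mathcal S^n_+(r)$.
- Some convex combination of these minimizers is hollow.

Suppose there is a tie. Let $M_1$ be the part of the spectral decomposition of $M$ with eigenvalues greater than $\lambda$, and define

$$M_0:=M-M_1,\qquad k:=r-\operatorname{rank}(M_1),\qquad B:=M_0-\operatorname{Diag}(\bar y).$$

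Then $k\ge1$, and $k=1$ exactly when $\lambda_{r-1}>\lambda_{r+1}$. The quantities $\lambda,\delta_p,\delta_d$ scale linearly with $D$, so we may normalize $\lambda=1$.

**Lemma 2.1** *Suppose there is a tie with $\lambda=1$. There is a matrix $C$ with $0\preceq C\preceq I$, $\operatorname{tr}C=k$ and $M_0C=C$ such that the following hold, where $\sigma^2:=k-\|C\|^2$.*

*(i) $\bar Y:=C-B-D$ is hollow and $J\bar YJ=M_1+C$.*

*(ii) $\delta_d^2=\|B-C\|^2+\sigma^2$.*

*(iii) $\delta_p\le\|G-B\|$ whenever $G\in\mathcal S^n_+(k)$ and $\operatorname{diag}(G)=\operatorname{diag}(C)$.*

*(iv) For $i\le r$, $\lambda_i$ is within $\delta_d$ of the $i$th largest eigenvalue of $-JDJ$.*

**Proof.** The minimizers of $L(\cdot,\bar y)$ are the matrices $Y_P:=P-B-D$, where $P$ is an orthogonal projector of rank $k$ onto a subspace of $\ker(M-I)$. Choose a random $P$ for which $\mathbb EY_P$ is hollow, and let $C:=\mathbb EP$. Since $J(-B-D)J=M_1$, (i) holds.

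Averaging the identity $v_d=L(Y_P,\bar y)$ gives $\delta_d^2=\mathbb E\|P-B\|^2$, which is (ii).

For (iii), the matrix $Y:=G-B-D$ is hollow and $JYJ=M_1+JGJ\in\mathcal S^n_+(r)$, so $Y$ is feasible.

Finally, some $P$ satisfies $\|Y_P+D\|\le\delta_d$, and the nonzero eigenvalues of $JY_PJ$ are $\lambda_1,\dots,\lambda_r$. Weyl's inequality gives (iv). □

For lower bounds we reverse this reduction by adding many points at the origin. Let $B\in\mathcal S^m$ be any matrix with $g:=\operatorname{diag}(B)\ge0$. Extend $B$ and $g$ by zeros to size $n=m+N$, and set

$$D^N_{ij}:=\tfrac12(g_i+g_j)-B_{ij}.$$

**Lemma 2.2** *The following hold for the data $D^N$.*

*(i) $\delta_d^2\le\mathbb E\|G-B\|^2$ for every random $G\in\mathcal S^m_+(r)$ with $\mathbb E\operatorname{diag}(G)=g$.*

*(ii) Let $Y^N_{ij}=-\frac12\|x_i-x_j\|^2$ with $\sum_{i>m}x_i=0$, and suppose $\|Y^N+D^N\|$ is bounded as $N\to\infty$. Let $G$ be the Gram matrix of $x_1,\dots,x_m$ and $S:=\sum_{i>m}\|x_i\|^2$. Then $\operatorname{diag}(G)\to g$ and*
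$$\|Y^N+D^N\|^2\ge S^2+\|G-B\|^2-o(1).$$

*(iii) As $N\to\infty$, $\delta_p\to\min\{\|G-B\|:\ G\in\mathcal S^m_+(r),\ \operatorname{diag}(G)=g\}$.*

**Proof.** (i) Extend $G$ by zeros and put $Y:=G-\frac12(ge^T+eg^T)\in\mathcal K^n_+(r)$. Then $Y+D^N=G-B$, and $\mathbb EL(Y,y)=\frac12\mathbb E\|G-B\|^2$ for all $y$.

(ii) By the Cauchy–Schwarz inequality, pairs of added points contribute at least $S^2$ to $\|Y^N+D^N\|^2$. Pairs formed by a given $i\le m$ and an added point contribute at least $\frac N2(\|x_i\|^2+S/N-g_i)^2$. Hence $S$ is bounded and $\|x_i\|^2\to g_i$. The remaining pairs therefore contribute $\|G-B\|^2+o(1)$.

(iii) If $\operatorname{diag}(G)=g$, the matrix $Y$ in (i) is feasible. This gives the upper bound, and (ii) gives the lower bound. □

## 3 Rounding to Rank One

Put $\epsilon:=\rho-1$, so that $\epsilon^2=0.225394\ldots$ Define

$$h(\omega):=\frac2\pi\arcsin(\cos\omega)=\frac8{\pi^2}\sum_{l\ \mathrm{odd}}\frac{\cos l\omega}{l^2},\qquad\chi(\omega):=\rho\cos\omega-h(\omega).$$

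On $[-\pi,\pi]$ we have $h(\omega)=1-2|\omega|/\pi$. Let $\langle\cdot,\cdot\rangle_\circ$ be the inner product for the uniform probability measure on the circle. The number $\rho$ is the larger root of the equation

$$\langle\chi,\chi\rangle_\circ=\frac{\rho^2}2-\frac{8\rho}{\pi^2}+\frac13=\epsilon^2. \tag{2}$$

For $C\succeq0$ with diagonal $g$, define

$$\mathcal H(C):=\operatorname{conv}\{xx^T:\ x_i^2\le g_i\ \text{for all }i\},\qquad\Phi(C):=\min_{H\in\mathcal H(C)}\|\rho C-H\|^2 .$$

The function $\Phi$ is homogeneous of degree two. Indices with $g_i=0$ can be discarded. We begin with the planar case, in which the random hyperplane is tilted according to $C$.

**Lemma 3.1** *If the nonzero eigenvalues of $C$ are $(1\pm\mu)/2$ with $0\le\mu\le5/8$, then $\Phi(C)\le\epsilon^2-\mu^2/20$.*

**Proof.** Write $C_{il}=\sqrt{g_ig_l}\cos(\alpha_i-\alpha_l)$, measuring angles from the leading principal axis. Put $z_j:=\sum_ig_i\exp(2\mathrm ij\alpha_i)$. Then $z_0=1$ and $z_1=\mu$.

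Draw $\phi$ with density $(1+\mu\cos2\phi)/(2\pi)$. Let $x_i:=\sqrt{g_i}\operatorname{sgn}\cos(\alpha_i-\phi)$ and $H:=\mathbb Exx^T$. Integrating the density over the two arcs on which the signs differ gives

$$H_{il}=\sqrt{g_ig_l}\,\Big[h(\alpha_i-\alpha_l)+\frac{2\mu}\pi|\sin(\alpha_i-\alpha_l)|\cos(\alpha_i+\alpha_l)\Big].$$

We need the Fourier expansions

$$\chi(\omega)^2=\epsilon^2+\frac{\rho^2}2\cos2\omega-\frac4{\pi^2}\sum_{j\ge1}a_j\cos2j\omega,$$

$$\chi(\omega)|\sin\omega|=\frac1\pi\Big[\Big(\frac{4\rho}3-1\Big)\cos\omega-\sum_{j\ge1}b_j\cos(2j+1)\omega\Big],$$

where

$$a_j:=\frac{2\rho}{(2j-1)^2}+\frac{2\rho}{(2j+1)^2}-\frac1{j^2},\qquad b_j:=\frac{4\rho}{(2j-1)(2j+3)}-\frac1{j(j+1)} .$$

The first follows from the series for $h$ and from $h(\omega)^2=\frac13+\frac4{\pi^2}\sum_{j\ge1}j^{-2}\cos2j\omega$. The second follows by integration over $[0,\pi]$.

Now put $\omega=\alpha_i-\alpha_l$ and average over $i,l$ with weights $g_ig_l$. The averages of

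$$\cos2j\omega,\qquad\cos((2j+1)\omega)\cos(\alpha_i+\alpha_l),\qquad\sin^2\omega\,\cos^2(\alpha_i+\alpha_l)$$

are $|z_j|^2$, $\operatorname{Re}(z_{j+1}\bar z_j)$ and $(1-\operatorname{Re}z_2)/4$, respectively. Therefore

$$\frac{\pi^2}4\big(\|\rho C-H\|^2-\epsilon^2\big)=-c\mu^2+\big(b_1-\tfrac14\big)\mu^2\operatorname{Re}z_2-\sum_{j\ge2}a_j|z_j|^2+\mu\sum_{j\ge2}b_j\operatorname{Re}(z_{j+1}\bar z_j), \tag{3}$$

where $c:=a_1+\frac{4\rho}3-\frac54-\frac{\pi^2\rho^2}8=0.3103\ldots$ Direct evaluation gives

$$0<b_1-\tfrac14<0.43,\quad a_2>0.195,\quad a_3>0.067,\quad b_2<0.115,\quad b_3<0.048.$$

For $j\ge2$ we have $a_j\ge\epsilon/j^2$ by convexity, and $0<j(j+1)b_j\le\frac87\rho-1<0.69$. Hence, for $j\ge4$,

$$\frac5{16}(b_{j-1}+b_j)\le\frac5{16}\cdot\frac{1.38}{j^2-1}\le\frac{0.46}{j^2}\le a_j .$$

The values above show that $\frac5{16}(b_2+b_3)\le a_3$ and $a_2-\frac5{16}b_2>0.15$. Since $\mu|z_jz_{j+1}|\le\frac5{16}(|z_j|^2+|z_{j+1}|^2)$, the right side of (3) is at most

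$$-0.31\mu^2+0.43\mu^2|z_2|-0.15|z_2|^2\le-0.31\mu^2+0.31\mu^4\le-0.18\mu^2 .$$

Multiplying by $4/\pi^2$ proves the lemma. □

**Proposition 3.2** *Let $C\succeq0$ have trace one. There is a random $G\in\mathcal S^n_+(1)$ with $\operatorname{diag}(G)=\operatorname{diag}(C)$ and $\|\rho C-\mathbb EG\|\le\epsilon$.*

**Proof.** It is enough to prove $\Phi(C)\le\epsilon^2$. Indeed, write an optimal $H$ as $\mathbb Exx^T$ with $x_i^2\le g_i$. Round each $x_i$ independently to $\pm\sqrt{g_i}$, preserving its mean. This leaves the off-diagonal entries of $H$ unchanged and raises $H_{ii}$ to $g_i$, which is closer to $\rho g_i$.

Let $C=\sum_{a=1}^dp_au_au_a^T$ be a spectral decomposition with $p_1\ge\dots\ge p_d>0$. We use induction on $d$. For $d=1$ take $H=C$.

**(a) A small eigenvalue.** Let $C':=C-p_du_du_d^T$. We have $\mathcal H(C')\subseteq\mathcal H(C)$ and $C'u_d=0$, and every $H\in\mathcal H(C')$ is positive semidefinite. Expanding the square gives

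$$\Phi(C)\le\Phi(C')+\rho^2p_d^2. \tag{4}$$

By induction, the right side is at most $\epsilon^2(1-p_d)^2+\rho^2p_d^2$. This does not exceed $\epsilon^2$ if

$$p_d\le\frac{2\epsilon^2}{\epsilon^2+\rho^2}=0.1878\ldots$$

We may thus assume $p_d>3/16$, and so $d\le5$. The case $d=2$ is then covered by Lemma 3.1.

**(b) Uniform hyperplanes.** Write $C_{il}=\sqrt{g_ig_l}\,\langle v_i,v_l\rangle$ with unit vectors $v_i\in\mathbb R^d$. Rounding by a uniformly random hyperplane [10] gives

$$\Phi(C)\le\sum_{i,l}g_ig_l\,\kappa(\langle v_i,v_l\rangle),\qquad\kappa(t):=\Big(\rho t-\frac2\pi\arcsin t\Big)^2. \tag{5}$$

Write $\arcsin t=\sum_{l\ge0}c_lt^{2l+1}$ and $\arcsin^2t=\sum_{l\ge0}c'_lt^{2l+2}$. The classical formulas for these coefficients and Wallis' product give

$$\frac{c_l'}{c_l}=\frac{((2l)!!)^2}{(2l-1)!!\,(2l+1)!!}\cdot\frac{2l+1}{l+1}<\pi .$$

Hence

$$\kappa(t)=(\rho-2/\pi)^2t^2-\sum_{l\ge2}\psi_lt^{2l},\qquad\psi_l\ge0,\quad\sum_l\psi_l<\infty. \tag{6}$$

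In particular $\Phi(C)\le0.703\|C\|^2$. If $d\ge4$, then $\|C\|^2\le(7/16)^2+3(3/16)^2<0.3$, and we are done.

**(c) Rank three, with $\|C\|^2\le0.44$.** We use the linear programming method of [8]. The Legendre polynomials satisfy $\sum_{i,l}g_ig_lP_j(\langle v_i,v_l\rangle)\ge0$ for unit vectors in $\mathbb R^3$ [13]. Each $t^{2l}$ is a convex combination of Legendre polynomials. By (6), the Legendre coefficients of $\kappa$ of degree greater than two are therefore nonpositive. Thus (5) yields

$$\Phi(C)\le I_0+\tfrac52(3I_2-I_0)\big(\tfrac32\|C\|^2-\tfrac12\big),$$

where

$$I_0:=\int_0^1\kappa(t)\,dt=\frac{\rho^2}3-\frac\rho2+1-\frac8{\pi^2}=0.17702\ldots,$$

$$I_2:=\int_0^1t^2\kappa(t)\,dt=\frac{\rho^2}5-\frac{5\rho}{16}+\frac13-\frac{56}{27\pi^2}=0.09730\ldots$$

It follows that $\Phi(C)\le0.1771+0.288\cdot0.16<\epsilon^2$.

**(d) Rank three, with $\|C\|^2>0.44$.** If $p_3\ge1/5$ then $\|C\|^2\le0.44$. So $3/16<p_3<1/5$, and

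$$(p_1-p_2)^2=2\|C\|^2-(1-p_3)^2-2p_3^2>0.88-\frac{187}{256}>0.149 .$$

Since $p_2>3/16$, Lemma 3.1 applies to $C'/(1-p_3)$. By (4) and convexity in $p_3$,

$$\Phi(C)\le\epsilon^2(1-p_3)^2+\rho^2p_3^2-\frac{(p_1-p_2)^2}{20}\le\max\{\epsilon^2,\ 0.64\epsilon^2+0.04\rho^2\}-0.007<\epsilon^2 .\qquad□$$

## 4 The Sharp Ratio

The extremal data are built from the kernel $\chi$. We first show that half-circles maximize its quadratic form, although $\chi$ is not positive definite. Convolution below is with respect to the uniform probability measure.

**Lemma 4.1** *If $|f|\le1$ on the circle, then $\langle f,\chi*f\rangle_\circ\le\langle\chi,h\rangle_\circ$.*

**Proof.** Let $s:=\operatorname{sgn}\cos$. Then $h=s*s$, so

$$\langle s,\chi*s\rangle_\circ=\langle\chi,h\rangle_\circ=\frac{4\rho}{\pi^2}-\frac13>0.26 .$$

Rotate $f$ so that $\langle f,\sin\rangle_\circ=0$ and $\langle f,\cos\rangle_\circ=2t/\pi$ with $0\le t\le1$. Then

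$$\langle f,\chi*f\rangle_\circ=\frac{4\rho t^2}{\pi^2}-\langle f,h*f\rangle_\circ .$$

The kernel $h$ is positive semidefinite. If $t\le1/2$, the value is therefore at most $\rho/\pi^2<0.26$.

Suppose $t>1/2$. On $[-\pi/2,\pi/2]$ we have $(h*s)(\omega)=\frac12-2\omega^2/\pi^2$. This lies between $0$ and $\frac2\pi\cos\omega$, because $\sin u\ge u-u^2/\pi$ on $[0,\pi/2]$. The function $h*s$ changes sign under a shift by $\pi$, and $(s-f)\cos\ge0$. Hence

$$\langle s-f,h*s\rangle_\circ\le\frac2\pi\langle s-f,\cos\rangle_\circ=\frac4{\pi^2}(1-t).$$

By convexity, $\langle f,h*f\rangle_\circ\ge\frac13-2\langle s-f,h*s\rangle_\circ$. We conclude that

$$\langle f,\chi*f\rangle_\circ-\langle\chi,h\rangle_\circ\le\frac4{\pi^2}(1-t)\big(2-\rho(1+t)\big)\le0.\qquad□$$

**Theorem 4.2** *If $\lambda_{r-1}>\lambda_{r+1}$, and in particular if $r=1$, then $v_p\le\rho v_d$. For every $r\ge1$ and $\rho'<\rho$, there are $n$ and a hollow nonnegative $D\in\mathcal S^n$ with $\lambda_{r-1}>\lambda_{r+1}$ and $v_p>\rho'v_d$.*

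**Proof. (a) The upper bound.** We may assume a tie with $\lambda=1$, so that $k=1$. Take $C$ from Lemma 2.1 and $G$ from Prop. 3.2. We have $\|G\|=1$ and $\delta_d^2=1+\|B\|^2-2\langle B,C\rangle$. Thus

$$\delta_p^2-\rho\delta_d^2\le\mathbb E\|G-B\|^2-\rho\delta_d^2=2\langle B,\rho C-\mathbb EG\rangle-\epsilon(1+\|B\|^2)\le-\epsilon(\|B\|-1)^2\le0 .$$

**(b) Sharpness for $r=1$.** Let $a:=\chi/\epsilon$. Then $a(0)=1$, and $|a|\le(\rho-2/\pi)/\epsilon<2$. By (2), $\langle a,a\rangle_\circ=1$, and

$$1-\langle a,h\rangle_\circ=\rho\,\big(1-\langle a,\cos\rangle_\circ\big)>0. \tag{7}$$

Fix an integer $q\ge3$. For each *level* $l=1,\dots,q$, take $16^l$ copies of each angle $2\pi j/q$, $j=1,\dots,q$. Give each copy the weight $16^{-l}q^{-2}$. List all copies as angles $\alpha_i$ with weights $g_i$, so that $\sum g_i=1$. Put

$$B^0_{ij}:=\sqrt{g_ig_j}\,a(\alpha_i-\alpha_j).$$

Obtain $B$ from $B^0$ by setting to zero the off-diagonal entries between indices of the same level. Then $\|B-B^0\|^2\le4/q$, and $\|B^0\|\to1$ as $q\to\infty$. For indices of different levels, $\frac12(g_i+g_j)\ge\frac{17}8\sqrt{g_ig_j}$. Hence the hollow matrix $D^N$ of Lemma 2.2 is nonnegative.

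Let $G=xx^T$ have diagonal $g$. Take the $g$-weighted average of the signs of $x$ at each angle, and extend it to a step function $f$ with $|f|\le1$. Since $a$ is Lipschitz, $\langle B^0,G\rangle=\langle f,a*f\rangle_\circ+O(1/q)$. By Lemma 4.1, uniformly in $G$,

$$\|G-B\|^2\ge2-2\langle a,h\rangle_\circ-o(1).$$

Next take $x_i=\sqrt{2g_i}\cos(\alpha_i-\phi)$ with $\phi$ uniform. Then $\|x\|=1$, and $G=xx^T$ has mean $\big(\sqrt{g_ig_j}\cos(\alpha_i-\alpha_j)\big)$. Hence $\mathbb E\operatorname{diag}(G)=g$ and

$$\mathbb E\|G-B\|^2=2-2\langle a,\cos\rangle_\circ+o(1).$$

We may assume $\rho'>1$. By (7) and Lemma 2.2, $v_p>\rho'v_d$ if we take first $q$ and then $N$ large enough.

**(c) Sharpness for $r\ge2$.** Keep $q$ fixed and replace $B$ by $B\oplus KI_{r-1}$. The resulting $D^N$ is again nonnegative. The random matrix $G\oplus KI_{r-1}$ gives the same upper bound on $\delta_d$ as before.

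Consider Gram matrices of vectors in $\mathbb R^r$ that have the prescribed diagonal and stay at bounded distance from $B\oplus KI_{r-1}$ as $K\to\infty$. Along a subsequence, the last $r-1$ vectors, divided by $\sqrt K$, converge to an orthonormal system. The limits of the other vectors are orthogonal to this system, so they lie on a line. The lower bound on $\delta_p$ therefore persists, and $v_p>\rho'v_d$ for large $K$ and then large $N$.

Finally, the nonzero eigenvalues of $-JD^NJ$ tend to those of $B\oplus KI_{r-1}$ as $N\to\infty$. Lemma 2.1(iv) gives $\lambda_{r-1}\ge K-O(1)$ and $\lambda_r=O(1)$. □

## 5 Ties of Arbitrary Order

Throughout Sect. 5.1 we assume

$$C=\sum_{a=1}^dp_au_au_a^T,\qquad1\ge p_1\ge\dots\ge p_d>0,\qquad\sum_ap_a=k,\qquad\sigma^2=k-\|C\|^2,$$

where the $u_a$ are orthonormal and $k$ is a positive integer. If $d=k$, then $G=C$ satisfies the conclusions of Lemma 5.1 and Prop. 5.3. We therefore assume $d>k$ in their proofs.

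### 5.1 Two Roundings That Preserve the Diagonal

The first rounding is effective when $\sigma$ is small.

**Lemma 5.1** *Let $\beta^2:=\sum_{a>k}p_a^2$. Then $\beta\le\min\{\sigma,\sigma^2\}$. There is a random $G\in\mathcal S^n_+(k)$ with $\operatorname{diag}(G)=\operatorname{diag}(C)$ and*

$$\|\mathbb EG-C\|\le\beta,\qquad\mathbb E\|G-\mathbb EG\|^2\le\sigma^2+\beta^2 .$$

**Proof.** Put $t:=\sum_{a>k}p_a=\sum_{a\le k}(1-p_a)$. Then

$$\sigma^2=\sum_ap_a(1-p_a)\ge p_kt+(1-p_k)t=t .$$

Since $\beta\le t$ and $\beta^2\le t$, the first claim follows.

Let $y_i:=(\sqrt{p_a}\,u_{ai})_{a\le k}$ and $t_i:=C_{ii}-\|y_i\|^2$. Independently for each $i$, choose $a\le k$ with probability $w_a:=(1-p_a)/t$. Replace the coordinate $y_{ia}$ by $\pm\sqrt{y_{ia}^2+t_i}$, with signs chosen to preserve its mean. The resulting vector has squared length $C_{ii}$, mean $y_i$ and covariance $t_i\operatorname{Diag}(w)$.

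Let $G$ be the Gram matrix of these vectors. Then $C-\mathbb EG$ is the off-diagonal part of $\sum_{a>k}p_au_au_a^T$, so its norm is at most $\beta$. Summing the variances of the off-diagonal entries of $G$ gives at most

$$2t\sum_{a\le k}w_ap_a+t^2\|w\|^2=\sum_{a\le k}(1-p_a^2)=\sigma^2+\beta^2 .\qquad□$$

The second rounding removes one dimension at a time. Let $K$ be the Gram matrix of $v_1,\dots,v_n\in\mathbb R^j$, where $j\ge2$. Choose a uniformly random unit vector $w$. Project each $v_i$ onto $w^\perp$, and rescale the projection to length $\|v_i\|$. Denote the resulting vectors by $v_i'$ and their Gram matrix by $K'$. Part (i) below is a one-step version of the domination used in [5].

**Lemma 5.2** *With $m:=\operatorname{tr}K$, the following hold.*

*(i) $\mathbb EK'\succeq\Big(1-\dfrac1{2j(j-1)}\Big)K$.*

*(ii) $\mathbb E\|K'\|^2\le\|K\|^2+\dfrac{(j+2)m^2}{j^2(j-1)}$.*

**Proof.** (i) By symmetry, $\mathbb Ev_i'=c_jv_i$, where

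$$c_j:=\mathbb E\sqrt{1-w_1^2}=\frac{\Gamma(j/2)^2}{\Gamma(\frac{j-1}2)\Gamma(\frac{j+1}2)} .$$

The expected Gram matrix of the vectors $v_i'-\frac{jc_j}{j-1}(I-ww^T)v_i$ is $\mathbb EK'-\gamma_jK$, where $\gamma_j:=jc_j^2/(j-1)$. Thus $\mathbb EK'\succeq\gamma_jK$.

We have $\gamma_j\gamma_{j+1}=1-j^{-2}$ and $\gamma_j\to1$. Put $q_j:=\gamma_j\big/\big(1-\frac1{2j(j-1)}\big)$. Then

$$q_jq_{j+1}=\Big(1-\frac3{4(j^2-1)^2}\Big)^{-1},$$

which decreases with $j$. So $q_j>q_{j+2}$ for all $j$. Since $q_j\to1$, we get $q_j\ge1$.

(ii) For $j=2$ the claim follows from $\|K'\|=m$. Let $j\ge3$, and consider two nonparallel vectors whose angle $\omega$ becomes $\omega'$. Let the projection of $w$ onto their plane have squared length $1-s^2$ and polar angle $\phi$. Then $\phi$ is uniform, and $s$ is independent of $\phi$ with density $(j-2)s^{j-3}$ on $[0,1]$. Computing the Gram determinant of the two projected vectors gives

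$$\sin^2\omega'=\sin^2\omega\cdot\frac s{1-(1-s^2)\cos^2\phi}\cdot\frac s{1-(1-s^2)\cos^2(\phi-\omega)} .$$

The last two factors are Poisson kernels in $2\phi$ and $2(\phi-\omega)$, with parameter $q=(1-s)/(1+s)$. The mean of their product over $\phi$ is a value of the Poisson kernel with parameter $q^2$. It is therefore at least

$$\frac{1-q^2}{1+q^2}=\frac{2s}{1+s^2}.$$

Hence $\mathbb E\cos^2\omega'\le\cos^2\omega+\psi\sin^2\omega$, where $\psi:=\mathbb E\frac{(1-s)^2}{1+s^2}$. Summing over pairs and using $\|K\|^2\ge m^2/j$, we obtain

$$\mathbb E\|K'\|^2-\|K\|^2\le\psi\,(m^2-\|K\|^2)\le\psi\,m^2\,\frac{j-1}j .$$

With $x:=1-s$ we have

$$\frac1{1+s^2}=1-\frac s2+\frac{sx^2}{2(1+s^2)}\le\frac12+\frac x2+\frac{x^2}4 .$$

Also $\mathbb Ex^p=p!/\big((j-1)j\cdots(j+p-2)\big)$. Therefore

$$\psi\le\frac1{j(j-1)}\Big(1+\frac3{j+1}+\frac6{(j+1)(j+2)}\Big)\le\frac1{j(j-1)}\Big(1+\frac3{j-1}\Big)=\frac{j+2}{j(j-1)^2}.\qquad□$$

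We apply this step only to the directions lying below a rising threshold, which makes the errors telescope. The thresholds are those of optimal unbiased low-rank approximation [3, 4], where the diagonal is not preserved.

**Proposition 5.3** *There is a random $G\in\mathcal S^n_+(k)$ with $\operatorname{diag}(G)=\operatorname{diag}(C)$ and $\|\mathbb EG-C\|\le1$ such that*

$$\mathbb E\|G-T\|^2\le\|C-T\|^2+\sigma^2+2\qquad\text{whenever }C\preceq T\preceq I. \tag{8}$$

**Proof. (a) The construction.** Put $\tau_d:=p_d$. For $k\le s<d$, let $\tau_s$ be the unique positive solution of

$$\sum_a\min\{p_a,\tau_s\}=s\tau_s .$$

Then $\tau_d<\dots<\tau_k=1$. Let $F_s:=\sum_{p_a\ge\tau_s}p_au_au_a^T$, and let $f_s$ be its rank. We have $\operatorname{tr}(C-F_s)=(s-f_s)\tau_s$.

We construct matrices $G_s$ with the same diagonal as $C$ and with $G_s-F_s\in\mathcal S^n_+(s-f_s)$. Start from $G_d:=C=F_d$. Given $G_{s+1}$, put

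$$K:=G_{s+1}-F_s,\qquad j:=s+1-f_s .$$

Then $K\in\mathcal S^n_+(j)$, and its trace is $m=(j-1)\tau_s>0$. In particular $j\ge2$. Apply Lemma 5.2 to $K$, and set $G_s:=F_s+K'$. The output is $G:=G_k$.

**(b) The thresholds.** Take $s+1-f_{s+1}$ copies of $\tau_{s+1}$, together with the eigenvalues $p_a\in[\tau_{s+1},\tau_s)$. This is a list of $j$ numbers $q_i\in[\tau_{s+1},\tau_s]$ with sum $m$. Their mean $\ell:=m/j$ lies in the same interval, and

$$\tau_s-\ell=\frac m{j(j-1)}.$$

Summing the inequalities $(\tau_s-q_i)(q_i-\tau_{s+1})\ge0$ gives

$$(j-1)\tau_s^2-\sum_iq_i^2\ge\tau_s\tau_{s+1}.$$

The left side equals $S_s-S_{s+1}$, where $S_s:=\|F_s\|^2+(s-f_s)\tau_s^2$. Since $S_d=\|C\|^2$ and $S_k=k$,

$$\sum_{s=k}^{d-1}\tau_s\tau_{s+1}\le\sigma^2. \tag{9}$$

**(c) The errors.** We have $0\preceq T-F_s\preceq I$. Conditionally on $G_{s+1}$, Lemma 5.2 gives

$$\begin{aligned}
\mathbb E\|G_s-T\|^2-\|G_{s+1}-T\|^2&=\mathbb E\|K'\|^2-\|K\|^2-2\langle T-F_s,\mathbb EK'-K\rangle\\
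&\le\ell\tau_s+2\ell(\tau_s-\ell)+(\tau_s-\ell)\\
&\le\tau_s\tau_{s+1}+(\tau_s^2-\tau_{s+1}^2)+(\tau_s-\tau_{s+1}).
\end{aligned}$$

The last line uses $\ell\tau_s\le\tau_s\tau_{s+1}+\ell-\tau_{s+1}$ and $2\ell(\tau_s-\ell)\le\tau_s^2-\ell^2$. Summing over $s$ and applying (9) proves (8).

Finally, let $Z$ be the sum over all steps of $\mathbb EK/(2j(j-1))$. Then $Z\succeq0$ and $\operatorname{tr}Z\le\frac12\sum_s(\tau_s-\tau_{s+1})\le\frac12$. By Lemma 5.2(i), the matrix $\mathbb EG-C+Z$ is positive semidefinite, and it has the same trace as $Z$. Thus $\|\mathbb EG-C\|\le2\operatorname{tr}Z\le1$. □

### 5.2 The Gap for General Data

**Theorem 5.4** *For all $D$ and $r$ we have $v_p\le(2+\sqrt2)v_d$. If there is a tie, then also*

$$\delta_p-\delta_d\le\sqrt2\,\min\{\lambda,\ \delta_d^2/\lambda\}. \tag{10}$$

**Proof.** Assume a tie with $\lambda=1$. Put $\xi:=\|B-C\|$, so that $\delta_d^2=\xi^2+\sigma^2$. Lemmas 2.1 and 5.1 give

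$$\delta_p^2\le(\xi+\beta)^2+\sigma^2+\beta^2=\delta_d^2+2\beta\xi+2\beta^2 .$$

Since $\beta\le\sigma$, this is at most $\xi^2+2\sigma\xi+3\sigma^2\le(2+\sqrt2)\delta_d^2$. It is also at most $(\delta_d+\sqrt2\beta)^2$, and $\beta\le\sigma^2\le\delta_d^2$. This proves $\delta_p-\delta_d\le\sqrt2\,\delta_d^2$.

Prop. 5.3 with $T=C$ gives

$$\delta_p^2\le\mathbb E\|G-C\|^2+2\xi\|\mathbb EG-C\|+\xi^2\le\delta_d^2+2+2\xi\le(\delta_d+\sqrt2)^2 .\qquad□$$

In the next statement, $\asymp$ denotes equality up to absolute constant factors.

**Proposition 5.5** *For $r=1$ and every $t>0$, there is a hollow nonnegative $D$ with a tie for which $\delta_d/\lambda\asymp t$ and $\delta_p-\delta_d\asymp\min\{\lambda,\delta_d^2/\lambda\}$.*

**Proof.** Let $\eta:=\min\{1,t^2\}$, so that $\eta\le t$. Apply Lemma 2.2 to $B=[1]\oplus B_3$, where $B_3\in\mathcal S^3$ has diagonal entries $\eta$ and off-diagonal entries $-t$. Checking the sign patterns shows that, as $N\to\infty$,

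$$\delta_p^2\to6\eta+6t^2+6\eta^2-4t\eta .$$

Let $C_0=\sum p_au_au_a^T$ be obtained from $B$ by replacing $-t$ with $-\eta/2$. It is positive semidefinite. Take $G=xx^T$, where $x=\sum\pm\sqrt{p_a}\,u_a$ with independent uniform signs. Lemma 2.2(i) gives

$$\delta_d^2\le6(t-\eta/2)^2+6\eta+\tfrac92\eta^2=6\eta+6t^2+6\eta^2-6t\eta. \tag{11}$$

For large $N$ there is thus a tie, and $\delta_p^2-\delta_d^2\ge t\eta$. By Thm. 5.4, $\delta_d\asymp\delta_p\asymp t$. Hence $\delta_p-\delta_d$ is at least an absolute constant times $\eta$.

In view of (10), it remains to show $\lambda\asymp1$. Take $\bar Y$ from Lemma 2.1, in the original scaling. Then $-\bar Y$ is an EDM, $\|\bar Y+D^N\|\le\delta_d$, and $\lambda=\operatorname{tr}(J\bar YJ)$. Apply Lemma 2.2(ii) to $\bar Y$, with its notation $G$ and $S$. This gives $\lambda=1+3\eta+S+o(1)$.

The six off-diagonal entries in the last block of $G\succeq0$ sum to at least $-3\eta-o(1)$. So $\|G-B\|^2\ge6(t-\eta/2)^2-o(1)$. Comparison with (11) gives $S^2\le6\eta+\frac92\eta^2+o(1)$. Thus $1\le\lambda\le8$ for large $N$. □

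### 5.3 The Gap for Euclidean Data

**Theorem 5.6** *If $D$ is an EDM of any embedding dimension, then for every $r\ge1$,*

$$v_p(r+2)\le v_d(r)\le v_p(r).$$

**Proof.** The second inequality is weak duality. If $r+2\ge n-1$, then $v_p(r+2)=0$ and the first is trivial. Otherwise, let $\bar y$, $M$ and $\lambda_i$ refer to the problem of dimension $r+2$. If that problem has no tie, then $v_p(r+2)=v_d(r+2)\le v_d(r)$. So assume a tie, with $\lambda=1$.

We first show $M\succeq0$. A similar positivity property of primal critical points appears in [6, Lemma 5.1] and [7]. Write $M=M_+-M_-$ for the decomposition into positive and negative parts, so that $M_-e=0$. Since $D$ and $\bar Y$ are hollow, Lemma 2.1(i) gives $\bar y=\operatorname{diag}(M_0-C)$. Also $M_0-C+M_-\succeq0$, so $\bar y\ge-\operatorname{diag}(M_-)$. Because $-JDJ\succeq0$,

$$0\le\langle-JDJ,M_-\rangle=-\|M_-\|^2-\langle\bar y,\operatorname{diag}(M_-)\rangle\le-\|M_-\|^2+\|\operatorname{diag}(M_-)\|^2 .$$

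Thus $M_-$ is diagonal, and $M_-e=0$ forces $M_-=0$.

It follows that $C\preceq M_0\preceq I$, so we may apply Prop. 5.3 with $T=M_0$. Since $B-M_0$ is diagonal and $G-C$ is hollow,

$$\|G-B\|^2-\|C-B\|^2=\|G-M_0\|^2-\|C-M_0\|^2 .$$

Lemma 2.1 now gives $\delta_p^2\le\delta_d^2+2$, that is,

$$v_p(r+2)\le v_d(r+2)+1 .$$

Finally, use the same $\bar y$ in the dual problem of dimension $r$. By [12, Prop. 3.3], lowering the rank bound from $r+2$ to $r$ raises the minimum of $L(\cdot,\bar y)$ by $\frac12(\lambda_{r+1}^2+\lambda_{r+2}^2)\ge1$. Hence $v_d(r)\ge v_d(r+2)+1$. □

We add two remarks.

(i) Thm. 5.6 fails with no extra dimension. Take $n=3$, $r=1$ and $D=ee^T-I$. The squared distances $d_1,d_2,d_3$ of three collinear points satisfy $\sum d_i^2=\frac12(\sum d_i)^2$, which gives $v_p=1$. Now let $Y=\frac32uu^T-\frac12ee^T$, with $u$ a uniformly random unit vector in $e^\perp$. Then $\mathbb EY$ is hollow and $\|Y+D\|^2=3/2$, so $v_d\le3/4$.

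(ii) Prop. 5.4 of [12] derives a zero gap from the stationarity condition numbered (60) there. We have not used it. The penalty term in that condition has the sign opposite to the one in the first-order condition of the penalty problem. The proposition therefore does not rule out the examples given here.

## 6 Conclusion

For unweighted data, the dual of Qi and Yuan determines the optimal value up to an absolute factor. The worst factor is exactly $\rho=1.474757\ldots$ on the line, and in every dimension under the condition $\lambda_{r-1}>\lambda_{r+1}$. The tied eigenvalue controls the gap in general. For Euclidean data, two more dimensions always make up for it.

Two questions are left open. For each $r\ge2$, the worst ratio over all data lies between $\rho$ and $2+\sqrt2$, and we have not determined it. We also do not know whether one extra dimension suffices in Thm. 5.6. This would follow if the constant $2$ in (8) could be replaced by $1$.
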